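\documentclass[12pt]{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{The Value of Spare Directions in Gaussian\\ Quadratic Discriminant Analysis by Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic discriminant analysis by projection (QDAP) estimates the best one-dimensional (1D) projection of two Gaussian classes and classifies along it. We determine how closely any method can approach the error of the best projection. The classes have equal priors, $p$ features and $n$ observations each. We assume that the best $k$-dimensional error lies in a fixed compact subinterval of $(0,1/2)$, that $n>kp$, and that $p/k$ exceeds a constant. For $k=1$, the minimax regret of methods that use one direction has order $\sqrt{p/n}$. With two directions it drops to $p/n$, the rate of linear discriminant analysis, and no classifier does better. For $k\ge3$, the minimax regret with $k$ directions has order $\eps=\sqrt{kp/n}$, and with $m\ge1$ spare directions it has order $\Lambda\eps^2\log\{1+1/(\Lambda\eps)\}$, where $\Lambda=\max(1,k/m)$. For $k=2$ the bounds agree up to a logarithm. The upper bounds are attained by global minimization of the plug-in error, and need no sparsity, uniqueness, eigenvalue gap or margin condition.
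\end{abstract}

\section{Introduction}

Linear and quadratic discriminant analysis (LDA and QDA) are the classical rules for Gaussian classes. With $p$ features and $n$ observations per class, LDA has excess error of order $p/n$ when the covariances are equal, but it cannot use a difference between them. QDA uses that difference and has on the order of $p^2$ parameters. Projecting the data before applying QDA is a compromise between the two. Minimizing the Gaussian classification error over linear maps goes back at least to Guseman, Peters and Walker \cite{gpw}. Other choices of projection are studied in \cite{gw,hkm,ck,ww}.

Wu and Hao \cite{wh} proposed QDA by projection (QDAP), which selects the direction whose plug-in 1D QDA error is smallest. They proved that this direction is consistent when $p$ is fixed and the optimal direction is unique. They also observed that QDAP has about as many parameters as LDA\@. This count raises a question that consistency does not answer: can the error of the best 1D projection be approached at the LDA rate?

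We show that it can, but not by a 1D projection. Every method that classifies along one direction has worst-case regret at least of order $\sqrt{p/n}$, so the rate of QDAP cannot be improved within its own class. The same algorithm run with two directions, and still compared with the best single direction, has regret $O(p/n)$ uniformly. To come within a small $\alpha$ of the best 1D error, one direction therefore needs order $p/\alpha^2$ observations, whereas two directions need order $p/\alpha$.

In this work we treat the general problem of competing with the best $k$-dimensional projection by means of $k+m$ directions. We assume that the benchmark error stays away from $0$ and $1/2$, that $n>kp$, and that $p/k$ is large enough. Under these conditions we find the minimax rate, up to constants, for all $m$ and all $k\neq2$. A single spare direction already changes the power of $n$, and $k$ spare directions give the rate of unrestricted classifiers. When $k\ge3$, a logarithmic factor is unavoidable.

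The closest rate results that we know are those of Cai and Zhang \cite{cz19,cz21}. They give the lower bound $p/n$ for equal covariances \cite[Theorem 2.1]{cz21}, which is the one case of our lower bound that was known. They also find the rate for sparse QDA up to logarithms, assuming that the discriminant function has a bounded density near zero. Their benchmark is the Bayes rule. Ours is in general not the Bayes rule and need not be unique, and we do not assume a bounded density.

\section{Classification by Low-Dimensional Projection}

\subsection{Optimal projections for heteroscedastic Gaussian data}

Let $X\mid\{Y=j\}\sim P_j=\cN(\mu_j,\Sigma_j)$ on $\R^p$, where $\Sigma_j$ is positive definite and $\rP(Y=j)=1/2$, $j=0,1$. The error of a rule $f$ is denoted by $R(f)$. For a subspace $V$, let $P_j^V$ be the law of the projection of $X$ on $V$ in class $j$. The best rule based on this projection is the QDA rule of $(P_0^V,P_1^V)$, with error
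\[
E(V)=\tfrac12\{1-\TV(P_0^V,P_1^V)\}.
\]
Put $E_d^*=\min_{\dim V=d}E(V)$. Thus $E_1^*$ is the target of \cite{wh} and $E_p^*$ is the Bayes error. Fix $0<\underline E<\overline E<1/2$ and define
\[
\Theta_k=\{(P_0,P_1):\ \underline E\le E_k^*\le\overline E\}.
\]
The positive constants $c,C$, and those implied by $\asymp$, depend only on $\underline E$ and $\overline E$. In particular, they do not depend on $k,m,p$ or $n$.

Our first result concerns the population. It says that a few added directions recover their proportional share of what many could gain.

\begin{theorem}\label{thm:pop}
If $(P_0,P_1)\in\Theta_k$ and $1\le m\le k\le p/2$, then
\[
E_k^*-E_{k+m}^*\ \ge\ c\,\frac mk\,(E_k^*-E_{2k}^*).
\]
\end{theorem}

This suggests why spare directions help. Selecting among $k$-dimensional projections is difficult when quite different rules are nearly tied. In that case their joint span is better than either of them, and a spare direction recovers part of the improvement. The gain can then pay for the selection error.

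\subsection{Method}

Let $\hat P_j$ be the Gaussian law with the sample mean and sample covariance of $n>p$ independent observations from class $j$. Hats on $R$, $E$ and $E_d^*$ refer to the pair $(\hat P_0,\hat P_1)$. The procedure $\mathrm{QDAP}_d$ has two steps.
\begin{enumerate}
\item Choose a global minimizer $W$ of $\hat E$ among subspaces of dimension $d$.
\item Classify a new observation by the QDA rule of $(\hat P_0^W,\hat P_1^W)$.
\end{enumerate}
For $d=1$ this is Algorithm 1 of \cite{wh}.

\section{Theoretical Properties}

A method \emph{uses $d$ directions} if it selects a $d$-dimensional subspace from the training data and returns a rule $\hat f$ that depends on a new observation only through its projection on that subspace. The rule need not be quadratic. For $0\le m\le p-k$, the minimax regret is
\[
\cR(k,m)=\inf_{\hat f\text{ uses }k+m\text{ directions}}\ \sup_{\Theta_k}\ \{\E R(\hat f)-E_k^*\}.
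\]
Taking $m=p-k$ allows all classifiers. Define $\eps=\sqrt{kp/n}$, let $\Lambda=\max(1,k/m)$ for $m\ge1$, and put
\[
\psi_1(t)=t^2,\qquad \psi_k(t)=t^2\log(1+1/t)\quad(k\ge2).
\]

\begin{theorem}\label{thm:lower}
There is a constant $C_0$ such that the following hold when $p\ge C_0k$ and $n>kp$.
\begin{enumerate}
\item $\cR(k,0)\ge c\eps$ for every $k\ge1$.
\item $\cR(k,m)\ge c\,\psi_k(\Lambda\eps)/\Lambda$ for $k\ge3$ and $m\ge1$.
\item $\cR(k,m)\ge c\,p/n$ for $k\le2$ and $m\ge1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $n>p$, $0\le m\le k$ and $k+m\le p$. For every pair in $\Theta_k$, the rule $\hat f$ of $\mathrm{QDAP}_{k+m}$ satisfies
\[
\E R(\hat f)-E_k^*\le
\begin{cases}C\eps,& m=0,\\ C\,\psi_k(\Lambda\eps)/\Lambda,& m\ge1.\end{cases}
\]
\end{theorem}

When $m>k$ we may still use $\mathrm{QDAP}_{2k}$. The two theorems therefore give the following rates.

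\begin{corollary}
Let $p\ge C_0k$ and $n>kp$. Then
\[
\cR(k,m)\asymp
\begin{dcases}
\sqrt{kp/n},& m=0,\\
p/n,& m\ge1,\ k=1,\\
\Lambda\,\frac{kp}{n}\,\log\Big(1+\frac1\Lambda\sqrt{\frac n{kp}}\Big),& m\ge1,\ k\ge3,
\end{dcases}
\]
and $\mathrm{QDAP}_{k+\min(m,k)}$ attains these rates. For $k=2$ and $m\ge1$,
\[
c\,p/n\le\cR(2,m)\le C(p/n)\log(n/p).
\]
\end{corollary}

\section{Least Favorable Models}\label{sec:models}

Theorem~\ref{thm:lower} is proved with four families of models. Let $E_\circ=(\underline E+\overline E)/2$ and let $\delta$ be a small constant. Let $\Xi$ be an $r\times(p-k)$ matrix with independent entries, uniform on $\{\pm\delta/\sqrt n\}$, and put
\[
M=\begin{pmatrix}0&\Xi\\ \Xi^{\sT}&0\end{pmatrix},\qquad \eta=\|\Xi\|_F.
\]
\begin{itemize}
\item Model 1: $r=k$, $P_0=\cN(0,I)$ and $P_1=\cN(0,(1+\kappa)I+M)$. The number $\kappa>0$ is chosen so that $E_k^*=E_\circ$ when $M$ is replaced by $0$.
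\item Model 2: $k\ge3$, $r=k-2$ and $X=(x,y)\in\R^2\times\R^{p-2}$, with $x$ and $y$ independent within each class. In class 0, $x\sim\cN(0,\diag(1,v))$ and $y\sim\cN(0,I)$. In class 1, $x\sim\cN(0,\diag(v,1))$ and $y\sim\cN(0,I+M)$. The number $v>1$ is chosen so that $x$ alone has Bayes error $E_\circ$.
\item Model 3: as in Model 2, except that $y\sim\cN(0,(1+\kappa)I+M)$ in class 1, where $\kappa=\tau/\sqrt r$ and $\tau=\delta\min(\Lambda\eta,1)$.
\item Model 4: $k\le2$, $\Xi$ is instead a vector of $p-1$ such entries, $P_0=\cN(0,I)$ and $P_1=\cN((v,\Xi),I)$, where $\Phi(-v/2)=E_\circ$.
\end{itemize}

In Model 1 all directions are useful. A few are slightly better than the rest, and the data cannot locate them. Model 3 weakens the common signal so that the spare directions do not make up for missing the better ones. In Models 2 and 3 the log-likelihood ratio of $x$ has a saddle point on the decision boundary, which produces the logarithm. Model 4 is the usual example for LDA.

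\section{Discussion}

For two Gaussian classes in the range considered here, the best rate against a 1D benchmark is obtained by fitting a plane. More generally, the cost of limiting the number of fitted directions is now known up to constants, except for one logarithm when $k=2$. These are worst-case statements, and the least favorable models depend on $n$. Theorem~\ref{thm:upper} concerns a global minimizer of the plug-in error. We make no claim about the cost of computing it, or about the coordinate descent used in \cite{wh}. We have not tracked the dependence on $\underline E$ and $\overline E$, nor treated unequal priors.

Several ideas from other problems are related to ours. Under squared loss, selection from a nonconvex class can be slow while a modest enlargement of the class is fast \cite{lbw,aud}. Our use of a negative empirical term to absorb the estimation error follows Audibert's star algorithm \cite{aud} and the offset argument of \cite{lrs}. Those arguments rely on curvature of the loss, which the classification error lacks. Proposition~\ref{prop:main} below takes its place. Theorem~\ref{thm:pop} is an analogue of the approximate submodularity of variable selection in regression \cite{dk}. In principal component analysis, slow and fast rates are studied in \cite{rw}, and the benefit of a larger sample subspace under near ties is studied in \cite{hmnp}.

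\appendix
\section{Appendix}

\subsection{Preliminaries}

A \emph{quadratic} is a polynomial of degree at most two. We write $\gamma$ for the standard Gaussian law, $\phi$ for its density on $\R$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. For $P=\gamma$ and $P'=\cN(b,I+A)$, put $d(P,P')=(|b|^2+\|A\|_F^2)^{1/2}$, and extend $d$ by affine invariance. The following facts hold in every dimension.
\begin{itemize}
\item[(F1)] A nonzero quadratic $Q$ of a Gaussian vector satisfies $\|Q\|_q\le C_q\|Q\|_1$ \cite{jan} and $\rP(|Q|\le t\|Q\|_2)\le C\sqrt t$ \cite{cw}.
\item[(F2)] Under $\gamma$, $\E|F-\E F|\le C\,\E|\nabla F|$ for bounded locally Lipschitz $F$ \cite{pis}.
\item[(F3)] $\TV(P,P')\asymp\min\{1,d(P,P')\}$ \cite{dmr,aal}.
\item[(F4)] If $d=d(P,P')$ is small, direct calculation gives $d(P',P)\le Cd$ and, in $L^2(P)$,
\[
\Big\|\log\frac{dP'}{dP}\Big\|_2\le Cd,\qquad
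\frac{dP'}{dP}(y)=1+b^{\sT}y+\tfrac12(y^{\sT}Ay-\tr A)+O(d^2).
\]
\end{itemize}

Let $\ell_V=\log(dP_1^V/dP_0^V)$. A quadratic $\ell$ is \emph{balanced} under a Gaussian law if $\|\ell\|_2\le C$, $\rP(\ell\ge c)\ge c$ and $\rP(\ell\le-c)\ge c$.

\begin{lemma}\label{lem:reg}
Let $(P_0,P_1)\in\Theta_k$ and $\dim U\le4k$. Then $d(P_0^U,P_1^U)+d(P_1^U,P_0^U)\le C$, and the $L^2$ norms of a quadratic under $P_0^U$ and $P_1^U$ are comparable. If $V$ attains $E_k^*$, then $\ell_V$ is balanced under both classes.
\end{lemma}

\begin{proof}
Choose coordinates with $P_0^U=\gamma$ and $P_1^U=\cN(b,\diag(v_i))$. On any set of at most $k$ coordinates, the Bhattacharyya coefficient is at least twice the Bayes error. Hence, summing over that set,
\[
\sum_i\Big\{\frac{b_i^2}{4(1+v_i)}+\frac12\log\frac{1+v_i}{2\sqrt{v_i}}\Big\}\le\log\frac1{2\underline E}.
\]
Four such sets cover the coordinates. So $v_i\asymp1$ and $|b|^2+\sum(v_i-1)^2\le C$, which proves the first claim. The formulas for the mean and variance of a Gaussian quadratic now give the comparison of norms, and $\|\ell_U\|_2\le C$ in both classes.

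Since $\E_0(1-e^{\ell_V})_+=\TV(P_0^V,P_1^V)\ge1-2\overline E$, we have $P_0(\ell_V\le-c)\ge c$. Likewise $P_1(\ell_V\ge c)\ge c$. Chebyshev's inequality gives $P_1(c\le\ell_V\le C')\ge c/2$ for a constant $C'$, so $P_0(\ell_V\ge c)\ge e^{-C'}c/2$. The other class is symmetric.
\end{proof}

We remove weights by tilting. If $Q$ is a quadratic with $\|Q\|_{L^2(\gamma)}\le1$, its \emph{tilts} are the Gaussian laws $\gamma_\pm\propto e^{\pm Q/8}\gamma$. Their covariances have eigenvalues in $[1/2,2]$. Since $\E e^{|Q|/2}\le C$, the densities $d\gamma_\pm/d\gamma$ and their reciprocals are bounded in $L^2(\gamma)$. By the Cauchy--Schwarz inequality and (F1), tilting changes the $L^2$ norms of quadratics by bounded factors and preserves balancedness, with new constants. Moreover,
\begin{equation}\label{eq:tilt}
(1+|Q|)^3\,\gamma\le C(\gamma_++\gamma_-).
\end{equation}

\subsection{A quadratic near its zero set}

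In this subsection $x\sim\gamma$ on $\R^k$ and $\ell$ is balanced. For $s\ge0$ define
\[
K(s,t)=\frac{s^3}{s^2+t^2},\qquad K(0,0)=0.
\]
This function increases in $s$ and decreases in $|t|$. It satisfies $K(s,t)\le s$, $K(s,1)\le s^2$ and $\int K(s,t)\,dt=\pi s^2$. Also $K(ws,t)\le w^3K(s,t)$ for $w\ge1$, so $K(s+s',t)\le8K(s,t)+8K(s',t)$.

For a function $s\ge0$ put $\bar s=\min(s,1)$ and
\[
J(s)=\E\big[\bar s\,;\ |\ell|\le c_*\bar s\big],
\]
where $c_*$ is a small absolute constant fixed in the proof of Proposition~\ref{prop:main}. The functional $J$ is monotone, and $J(\max(s,s'))\le J(s)+J(s')$.

Given a unit vector, write $x=(u,z)$, where $u$ is the coordinate along it. The polynomial $q(u)=\ell(u,z)$ has a constant coefficient $\lambda$ of $u^2$. Its discriminant $D(z)=(\partial_u\ell)^2-4\lambda\ell$ is a quadratic in $z$. Suppose $D\ne0$, and let $h(u)$ be the distance from $u$ to the nearest complex root of $q$. Factoring $q$ gives
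\begin{equation}\label{eq:root}
|q(u)|\ge\max\big\{\tfrac12\sqrt{|D|}\,h(u),\ |\lambda|h(u)^2\big\}.
\end{equation}

\begin{lemma}\label{lem:dich}
Either {\rm(A)} $\|D\|_2\ge c$ for some unit vector, or {\rm(B)} $\ell$ has a density bounded by $C$ under $\gamma$ and under every tilt. If $k=1$, then {\rm(A)} holds.
\end{lemma}

\begin{proof}
Write $\ell=x^{\sT}Bx+b^{\sT}x+b_0$, and let $c_1$ be a small constant.

If $\|B\|_{\rm op}\ge c_1$, take an eigenvector with $|\lambda|\ge c_1$. Then $D\ge-4\lambda\ell\ge4c_1c$ with probability at least $c$, so (A) holds.

If $\|B\|_F<10c_1$, then $|b|\ge c$, because $\mathrm{Var}\,\ell=2\|B\|_F^2+|b|^2$ is bounded below. Along $b/|b|$ we have $\E D\ge|b|^2-Cc_1$, so (A) holds for small $c_1$. These two cases cover $k=1$.

In the remaining case, standardize any tilt. The eigenvalues $\lambda_i$ of the quadratic part then satisfy $|\lambda_i|\le2c_1$ and $S:=\sum\lambda_i^2\ge25c_1^2$. As $4\lambda_i^2\le S$, concavity of the logarithm bounds the modulus of the characteristic function by
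\[
\prod_i(1+4\lambda_i^2t^2)^{-1/4}\le(1+St^2)^{-1}.
\]
Fourier inversion gives (B).
\end{proof}

\begin{lemma}\label{lem:margin}
If $Q$ is a quadratic with $\|Q\|_2\le1$ and $0<\zeta\le1$, then
$\E[(1+|Q|)^3K(\zeta,\ell)]\le C\psi_k(\zeta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:tilt} and an affine change of variables, we may take $Q=0$. In case (B) the expectation is at most $C\zeta^2$. In case (A), \eqref{eq:root} bounds the expectation given $z$ by $C\min(\zeta,\zeta^2|D|^{-1/2})$. If $k=1$, then $D$ is a constant with $|D|\ge c$. In general $\rP(\sqrt{|D|}\le t)\le Ct$ by (F1), and integration gives $C\zeta^2\log(e/\zeta)$.
\end{proof}

The next lemma relates $K$ and $J$ through a common measure. It lets us split a signal into pieces without losing a logarithm.

\begin{lemma}\label{lem:bdry}
Let $s(x)$ be the Euclidean norm of an affine function of $x$, and let $\kappa=\|s\|_2$. There is a measure $\nu$ on $\R^k$ such that
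\[
\E K(s,\ell)\le C\int s^2\,d\nu+C\kappa^2,\qquad \int s'^2\,d\nu\le CJ(s')
\]
for every $\kappa$-Lipschitz function $s'$ with $0\le s'\le s$.
\end{lemma}

\begin{proof}
Assume $\kappa>0$, and note that $s$ is $\kappa$-Lipschitz. In case (B), take $\nu=0$ and apply \eqref{eq:tilt} with $Q=cs^2/\kappa^2$.

In case (A), put
\[
w=1+s(0,z)/\kappa,\qquad t=\kappa w,\qquad v=t^2+|\lambda|t,
\]
so that $s(u,z)\le t(1+|u|)$. Call a real root $u_0$ of $q$ \emph{good} if $s(u_0,z)\le1$ and $D\ge(1+|u_0|)v$. Define
\[
\int F\,d\nu=\E_z\sum_{u_0\text{ good}}F(u_0,z)\,\phi(u_0)/\sqrt D .
\]
Fix $z$ with $D\ne0$, omit it from the notation, and let $I=\int K(s,q)\phi\,du$. There are three ranges of $D$.

If $|D|<v$, then $I\le Ct$. Also $I\le C\int K(t,\lambda h^2)\,dh\le Ct^{3/2}|\lambda|^{-1/2}$ by \eqref{eq:root}. Hence $I\le Ct^2/\sqrt v$.

If $D\le-v$, then $I\le Ct^3\int q^{-2}du\le Ct^3|\lambda||D|^{-3/2}\le Ct^2\sqrt v/|D|$.

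If $D\ge v$, let $u_0$ be the root nearest to $u$. Where $h(u)\ge1/(1+|u|)$, we have $K(s,q)\le4t^3(1+|u|)^5/D$. Elsewhere $\phi(u)\le C\phi(u_0)$ and $s(u)\le s(u_0)+th$, so
\[
K(s,q)\le8K\big(s(u_0),\sqrt D\,h/2\big)+32t^3/D.
\]
Integration gives $I\le C\sum_{u_0}s(u_0)^2\phi(u_0)/\sqrt D+Ct^2\sqrt v/D$, the sum being over all roots. A root with $D<(1+|u_0|)v$ contributes at most
\[
Ct^2(1+|u_0|)^{5/2}\phi(u_0)\sqrt v/D\le Ct^2\sqrt v/D.
\]
A root with $s(u_0)>1$ contributes at most $Cs(u_0)^3\phi(u_0)/\sqrt D\le Ct^2$.

In all three ranges, therefore,
\[
I\le C\sum_{u_0\text{ good}}\frac{s(u_0)^2\phi(u_0)}{\sqrt D}+Ct^2+\frac{Ct^2\sqrt v}{|D|+v}.
\]
We have $\E t^2\le C\kappa^2$. With $v_0=\kappa^2+|\lambda|\kappa$, the last term is at most $C\kappa^2w^3\sqrt{v_0}/(|D|+v_0)$. Apply \eqref{eq:tilt} with $Q=c\,s(0,z)^2/\kappa^2$. Under either tilt $\|D\|_2\ge c$, so (F1) gives $\E(|D|+v_0)^{-1}\le C/\sqrt{v_0}$. This proves the first inequality.

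For the second, take a good root $u_0$. Consider the interval of length $h_0=c_2s'(u_0)/\sqrt D$ that starts at $u_0$ and points towards the origin, where $c_2=c_*/4$. Since $h_0\le c_2(1+|u_0|)$, we have $\phi\ge c\,\phi(u_0)$ on it. Since $\kappa\le\sqrt D$ and $s'(u_0)\le1$, we have $\bar s'\ge s'(u_0)/2$ on it. Finally, $|\lambda|s'(u_0)\le D$ gives
\[
|q|\le\sqrt D\,h_0+|\lambda|h_0^2\le2c_2s'(u_0)\le c_*\bar s'
\]
on it. The interval thus contributes at least $c\,s'(u_0)^2\phi(u_0)/\sqrt D$ to the $u$-integral defining $J(s')$. There are at most two such intervals for each $z$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:iso}
If $g\ge0$ is $1$-Lipschitz and $\E g^{-3/2}\le C$, then $J(\tau g)\ge c\tau^2$ for $0\le\tau\le C$.
\end{lemma}

\begin{proof}
Let $\chi_1$ be truncation to $[-1,1]$ and $\chi_2(u)=\min\{1,(u-1)_+\}$. For small $a,t>0$ put
\[
F=\chi_1(\ell/t)\,\chi_2(g/a)\,\{1-\chi_2(a|\nabla\ell|)\}.
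\]
We have $\rP(g\le2a)\le Ca^{3/2}$ and $\rP(|\nabla\ell|\ge1/a)\le Ca^2$. As $\ell$ is balanced, $F$ takes each of the values $\pm1$ with probability at least $c$. The function $|\nabla\ell|$ is $C$-Lipschitz, so (F2) yields
\[
c\le\E|\nabla F|\le\frac2{at}\,\rP(|\ell|\le t,\ g\ge a)+Ca^{1/2}+Ca.
\]
Fix $a$ small. Then $\rP(|\ell|\le t,\ g\ge a)\ge ct$. The choice $t=c_*a\tau$ proves the lemma.
\end{proof}

The last lemma treats a single conditional mean shift, to which Lemma~\ref{lem:iso} does not apply. Let $H(u)=(1-e^{-u})_+$. This function is nondecreasing, $1$-Lipschitz, and at most $\min(1,u_+)$.

\begin{lemma}\label{lem:one}
Let $\xi\sim\cN(0,1)$, $\sigma,t\ge0$, $N=\sigma\xi+\sigma^2/2$ and $a=\min(1,t+\sigma)$. If $Z,Z'$ are random variables, possibly dependent on $\xi$, with $L^5$ norms at most $\rho$, then
\[
\E H(N+Z-t)\le e\,\E H(N+Z'-t)+CK(\rho,a).
\]
\end{lemma}

\begin{proof}
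Assume $\rho>0$. For every real $z$ we have $H(N+z-t)\le a(1+|\xi|)+|z|$. This settles the case $a\le100\rho$.

Otherwise put $z=\sqrt{\rho a}\le a/10$. Both $\E(|Z|-z)_+$ and $\E(|Z'|-z)_+$ are at most $\rho^5/z^4=z^6/a^5\le2K(\rho,a)$. It suffices to prove
\[
\E H(N+z-t)\le e\,\E H(N-z-t)+Cz^6/a^5.
\]
If $\sigma^2<az$, then $\sigma\le a/3$ and $t-z\ge a/2$. The left side is at most $\E(N-a/2)_+\le C\sigma^{12}/a^{11}\le Cz^6/a^5$.

If $\sigma^2\ge az$, put $h=2z/\sigma\le2\sqrt{z/a}<1$. On $\{\xi\le1/(2h)\}$ we have $\phi(\xi)\le e\,\phi(\xi+h)$. Shifting $\xi$ by $h$ bounds the contribution of this event by $e\,\E H(N-z-t)$. Its complement contributes at most
\[
2a\,\E[1+|\xi|\,;\ \xi>1/(2h)]\le Cah^{12}\le Cz^6/a^5.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pop}}

For $U\supset V$, the usual formula for excess error reads
\begin{equation}\label{eq:gain}
2\{E(V)-E(U)\}=\E_0[H(-\ell_U);\ \ell_V\ge0]+\E_1[H(\ell_U);\ \ell_V<0].
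\end{equation}
We bound the terms on the right in a form that also allows for estimation error.

\begin{proposition}\label{prop:main}
Let $(P_0,P_1)\in\Theta_k$, $1\le m\le k$, $k+m\le p$ and $G=E_k^*-E_{k+m}^*$. Let $V$ attain $E_k^*$, and let $U\supsetneq V$ have dimension at most $4k$. If $Q_0,Q_1$ are quadratics on $U$ with $L^2(P_0^U)$ norms at most $\zeta\in(0,1]$, then
\[
\E_0\big[H(|Q_0|+|Q_1|-\ell_U)\,;\ \ell_V\ge0\big]\le C\Lambda G+C\psi_k(\zeta).
\]
\end{proposition}

\begin{proof}
Choose coordinates $(x,y)$ on $U$ such that $x$ describes the projection on $V$ and $P_0^U=\gamma$. Then $y$ has at most $3k$ coordinates. In class 1, $y\mid x\sim\cN(\mu(x),I+A)$ with $\mu$ affine. By Lemma~\ref{lem:reg}, $\ell=\ell_V$ is balanced, the eigenvalues of $I+A$ are of order one, and $\|A\|_F+\E|\mu|^2\le C$. All expectations here are under $\gamma$.

By a singular value decomposition, we may rotate $y$ so that the components of $\mu$ are $\mu_i=\sigma_iL_i$, where $\sigma_1\ge\sigma_2\ge\cdots\ge0$ and the affine functions $L_i$ with $\sigma_i>0$ are orthonormal in $L^2$. Extend the sequence $\sigma_i$ by zeros. Define
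\[
s^2=\sum_{i\ge2}\mu_i^2+\|A\|_F^2,\qquad\kappa=\|s\|_2.
\]

\emph{Step 1: the gain from $m$ directions.} Let $\Pi$ be an orthogonal projection of rank at most $m$ in the $y$-space, and put $s_\Pi^2=|\Pi\mu|^2+\|\Pi A\Pi\|_F^2$. Let $p_j$ be the density of $x$, and $q_j$ the conditional density of $\Pi y$, in class $j$. Adding $\Pi y$ to $x$ lowers the error by
\[
\frac14\int\Big\{\int|p_0q_0-p_1q_1|-|p_0-p_1|\Big\}dx\le G.
\]
The expression in braces is nonnegative, and is at least $2p_0\{\TV(q_0,q_1)-|1-e^{\ell}|\}$. By (F3), it is at least $c\,p_0\bar s_\Pi$ on $\{|\ell|\le c_*\bar s_\Pi\}$ if $c_*$ is small. Thus
\begin{equation}\label{eq:JG}
J(s_\Pi)\le CG.
\end{equation}

\emph{Step 2: $\kappa^2\le C\Lambda G$.} Projecting on at most $m$ eigenvectors of $A$ with the largest absolute eigenvalues gives $s_\Pi^2\ge\|A\|_F^2/(3\Lambda)$. Lemma~\ref{lem:iso} with $g=1$, together with \eqref{eq:JG}, gives $\|A\|_F^2\le C\Lambda G$.

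Next put $\tau^2=\sum_{i\le m}\sigma_{2i}^2$, so that $\sum_{i\ge2}\sigma_i^2\le3\Lambda\tau^2$. If $\tau>0$, define
\[
g^2=\tau^{-2}\sum_{i\le m}\sigma_{2i}^2\,(L_{2i-1}^2+L_{2i}^2)/2.
\]
The function $g$ is the norm of an affine map and $\|g\|_2=1$, so it is $1$-Lipschitz. Each orthonormal pair can be rotated into a pair $L,L'$ with $\E L=0$. These are independent Gaussian variables with second moment one, one of them possibly constant. Hence
\[
\E\{(L^2+L'^2)/2\}^{-3/4}\le\E|L|^{-3/4}\,\E|L'|^{-3/4}\le C,
\]
and Jensen's inequality gives $\E g^{-3/2}\le C$. Let $\Pi$ and $\Pi'$ select the odd and the even coordinates among the first $2m$. Then $\tau g\le\max(s_\Pi,s_{\Pi'})$. Lemma~\ref{lem:iso} and \eqref{eq:JG} give $\tau^2\le CG$.

\emph{Step 3: $\E K(s,\ell)\le C\Lambda G$.} Write $s^2=\sum_b s_b^2$ with at most $8\Lambda$ terms. Each term is a sum of at most $m$ of the $\mu_i^2$, or of at most $m$ squared eigenvalues of $A$. Each $s_b$ is $\kappa$-Lipschitz and is bounded by $s$ and by some $s_\Pi$. Lemma~\ref{lem:bdry}, \eqref{eq:JG} and Step 2 give
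\[
\E K(s,\ell)\le C\sum_bJ(s_b)+C\kappa^2\le C\Lambda G.
\]

\emph{Step 4: the leading direction.} With $B=I-(I+A)^{-1}$,
\[
\ell_U-\ell=\mu^{\sT}y-\tfrac12|\mu|^2+\tfrac12(y-\mu)^{\sT}B(y-\mu)-\tfrac12\log\det(I+A).
\]
Here $\|B\|_F\le C\|A\|_F$ and $|\tr B-\log\det(I+A)|\le C\|A\|_F^2$. The log-likelihood ratio $\ell'$ of $(x,y_1)$ obeys the same formula with $\mu_1$ and $A_{11}$. Putting $N=-\mu_1y_1+\mu_1^2/2$, we obtain
\[
|Q_0|+|Q_1|-\ell_U=N+Z-\ell,\qquad-\ell'=N+Z'-\ell.
\]
By (F1), the $L^5$ norms of $Z$ and $Z'$ given $x$ are at most
\[
\rho=Cs(1+|\mu|^2)+C\beta,\qquad\beta=\sum_{j=0,1}\E[Q_j^2\mid x]^{1/2},
\]
where we take $C\ge1$. Apply Lemma~\ref{lem:one} given $x$, with $t=\ell$, $\sigma=|\mu_1|$ and $a=\min(1,\ell+|\mu_1|)$. The expectation in the proposition is at most
\[
e\,\E[H(-\ell');\ \ell\ge0]+C\,\E[K(\rho,a);\ \ell\ge0].
\]
The first term is at most $2eG$ by \eqref{eq:gain}.

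If $a=1$ or $s>1$, then $K(\rho,a)\le\rho^2$. Otherwise $a\ge\ell$ and $|\mu|^2\le2$, so $\rho\le C(s+\beta)$. In either case,
\[
K(\rho,a)\le\rho^2+CK(s,\ell)+CK(\beta,\ell).
\]
H\"older's inequality and (F1) give $\E\rho^2\le C(\kappa^2+\zeta^2)$. Both $\E[Q_j\mid x]$ and $\mathrm{Var}(Q_j\mid x)$ are quadratics in $x$, with $L^2$ norms at most $\zeta$ and $C\zeta^2$ respectively. So $\beta$ is bounded by a sum of four terms $C\zeta(1+|Q|)$, each with $Q$ quadratic and $\|Q\|_2\le1$. Lemma~\ref{lem:margin} gives $\E K(\beta,\ell)\le C\psi_k(\zeta)$. Steps 2 and 3 complete the proof.
\end{proof}

To prove Theorem~\ref{thm:pop}, let $U$ be the sum of $V$ and a subspace attaining $E_{2k}^*$. Apply the proposition with $Q_0=Q_1=0$ and let $\zeta\to0$. Do the same with the classes exchanged. By \eqref{eq:gain}, $E_k^*-E_{2k}^*\le E(V)-E(U)\le C\Lambda G$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

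Define
\[
\hat\eps=\max_{j}\Big\{|\Sigma_j^{-1/2}(\hat\mu_j-\mu_j)|+2\sqrt k\,\|\Sigma_j^{-1/2}\hat\Sigma_j\Sigma_j^{-1/2}-I\|_{\rm op}\Big\}.
\]
The squared operator norm here has mean at most $Cp/n$ \cite[Section 4.6]{ver}, so $\E\hat\eps^2\le C\eps^2$. For all $U$ of dimension at most $4k$, we have $d(P_j^U,\hat P_j^U)\le\hat\eps$. By (F3), $|R-\hat R|\le C\hat\eps$ for every rule based on such a subspace.

Let $g$ be the rule of $\mathrm{QDAP}_{k+m}$, with subspace $W$. Let $f$ be a population optimal rule on a $k$-dimensional subspace $V^*$. Since $\hat R(g)\le\hat R(f)$,
\begin{equation}\label{eq:slow}
R(g)-E_k^*\le C\hat\eps.
\end{equation}
This proves the case $m=0$.

Now let $m\ge1$, and suppose that $\Lambda\hat\eps$ is below a small constant. As $|\hat E_k^*-E_k^*|\le C\hat\eps$, Lemma~\ref{lem:reg} and Proposition~\ref{prop:main} apply to the fitted pair, with a slightly wider interval in place of $[\underline E,\overline E]$. Let $V$ attain $\hat E_k^*$, with fitted rule $g_V$. Put $\hat G=\hat E(V)-\hat E(W)$ and $U=V+W+V^*$.

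Write $p_j,\hat p_j$ for the densities on $U$, and put $u=\hat p_1-\hat p_0$ and $\Delta=p_1-p_0-u$. Code the labels 1 and 0 by $+1$ and $-1$. For $0<\theta\le1/2$,
\[
R(g)-R(f)=\frac{1-\theta}4\int(f-g)u+\frac\theta4\int(f-g)(u+\Delta/\theta).
\]
The first term equals $(1-\theta)\{\hat R(g)-\hat R(f)\}\le-\hat G/2$. With $z=|\Delta|/\theta$, the second integrand is at most
\[
2(z-gu)_+\le2(z-|u|)_++4(-gu)_+.
\]
Also $\int(-gu)_+\le\int(-g_Vu)_+$, because $\hat R(g)\le\hat R(g_V)$. Therefore
\begin{equation}\label{eq:offset}
R(g)-E_k^*\le-\frac{\hat G}2+\frac{3\theta}2\int(z-g_Vu)_+.
\end{equation}

Let $T=(2/\theta)\sum_j|\log(p_j/\hat p_j)|$. By (F4) and Lemma~\ref{lem:reg}, $3T$ is the sum of the absolute values of two quadratics whose $L^2$ norms under both fitted classes are at most $\zeta=C\hat\eps/\theta$. On $\{T\le1/2\}$ we have $z\le T(\hat p_0+\hat p_1)$, and so
\[
(z-u)_+\le\{(1+T)\hat p_0-(1-T)\hat p_1\}_+\le2\hat p_0\,H\big(3T-\log(\hat p_1/\hat p_0)\big).
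\]
If $\zeta\le1$, Proposition~\ref{prop:main} bounds the integral of this over $\{g_V=1\}$ by $C\Lambda\hat G+C\psi_k(\zeta)$. The set $\{g_V=-1\}$ is treated by exchanging the classes.

On $\{T>1/2\}$, the integrand in \eqref{eq:offset} is at most $z+\hat p_0+\hat p_1$. Chebyshev's inequality gives $\hat P_j(T>1/2)\le C\zeta^2$. By the Cauchy--Schwarz inequality and (F4),
\[
\int_{T>1/2}z\le\theta^{-1}\sum_j\|p_j/\hat p_j-1\|_{L^2(\hat P_j)}\,\hat P_j(T>1/2)^{1/2}\le C\zeta^2.
\]
We have shown, with a constant $C_1\ge1$ that does not depend on $\theta$, that
\[
R(g)-E_k^*\le-\hat G/2+C_1\theta\{\Lambda\hat G+\psi_k(\zeta)\}.
\]
Choose $\theta=1/(2C_1\Lambda)$. Then $\zeta=C\Lambda\hat\eps\le1$, the terms in $\hat G$ cancel, and
\[
R(g)-E_k^*\le C\psi_k(\Lambda\hat\eps)/\Lambda.
\]
When $\Lambda\hat\eps$ is not below the small constant, the same bound follows from \eqref{eq:slow}. Finally, $\psi_k$ is increasing and $\psi_k(t)/t^2$ is nonincreasing, so $\psi_k(\Lambda\hat\eps)\le(1+\hat\eps^2/\eps^2)\psi_k(\Lambda\eps)$. Taking expectations proves the theorem. \qed

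\subsection{Proof of Theorem~\ref{thm:lower}}

We use the models of Section~\ref{sec:models} and bound the regret averaged over $\Xi$. Take $C_0=\delta^{-2}$. Until $\delta$ is fixed at the end of each case, $c$ and $C$ do not depend on it. In all four models, $\delta\eps/3\le\eta\le\delta\eps\le\delta$. Let $\sigma=(\sigma_1,\dots,\sigma_r)$ be the singular values of $\Xi$. They are the $r$ largest eigenvalues of $M$, and $|\sigma|=\eta$. Let $\bar\Xi$ be the posterior mean of $\Xi$ given the training data.

\begin{lemma}\label{lem:info}
In all four models, $\E\|\bar\Xi\|_F^2\le C\delta^2\eta^2$. In Models 1--3, $\E\sum_i\sigma_i\ge\eta\sqrt{r/2}$, and $\E\|\Pi M\Pi\|_F^2\le C\delta^2\eta^2$ for every data-dependent orthogonal projection $\Pi$ of rank at most $2k$.
\end{lemma}

\begin{proof}
The mutual information $\mathcal I$ between $\Xi$ and the data is at most the average Kullback--Leibler divergence from the model with $\Xi=0$. Thus $\mathcal I\le Cn\eta^2$. The entries of $\Xi$ are independent, so their individual mutual informations with the data sum to at most $\mathcal I$. Pinsker's inequality gives $\E\|\bar\Xi\|_F^2\le2\delta^2\mathcal I/n$.

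Direct calculation gives $\E\sum\sigma_i^4\le2\eta^4/r$. The second claim follows from H\"older's inequality, $\eta^2\le(\E\sum\sigma_i)^{2/3}(\E\sum\sigma_i^4)^{1/3}$.

For the third, we bound the selection bias by mutual information, as in \cite{rz}. Let $\omega$ be the vector of signs of $\Xi$. For fixed $\Pi$, the linear map $\Xi\mapsto\Pi M\Pi$ has norm at most $\sqrt2$ and rank at most $4k^2$. So $\|\Pi M\Pi\|_F^2\le2(\delta^2/n)|S\omega|^2$ for an orthogonal projection $S=S(\Pi)$ of rank at most $4k^2$. With $\xi$ an independent standard Gaussian vector,
\[
\E e^{|S\omega|^2/4}=\E e^{\xi^{\sT}S\omega/\sqrt2}\le\E e^{|S\xi|^2/4}\le2^{2k^2}.
\]
For data-dependent $\Pi$, the variational formula for relative entropy then gives $\E|S\omega|^2\le4\mathcal I+Ck^2$. It remains to note that $\delta^2k^2/n\le C\eta^2k/p\le C\delta^2\eta^2$.
\end{proof}

\paragraph{Part 1: Model 1.}
By (F3) and Lemma~\ref{lem:reg}, $\kappa\asymp k^{-1/2}$. A $k$-dimensional subspace $W$ with projection $\Pi$ satisfies $|E(W)-E_\circ|\le C\|\Pi M\Pi\|_F$ by (F3). Hence the models lie in $\Theta_k$ for small $\delta$. By Lemma~\ref{lem:info}, every method using $k$ directions has average error at least $E_\circ-C\delta\eta$.

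Now project on the $k$ leading eigenvectors of $M$. Assign class 1 when the squared norm of the projection exceeds $t=k(1+\kappa)\kappa^{-1}\log(1+\kappa)$. This is the optimal rule when $\sigma=0$, and $k\le t\le k(1+\kappa)$. Its error in class 0 does not depend on $\sigma$. By symmetry, the derivative of its success probability in class 1 with respect to each $\sigma_i$, at $\sigma=0$, is
\[
\frac{t}{k(1+\kappa)^2}\,f_k\Big(\frac t{1+\kappa}\Big)\ge\frac c{\sqrt k}.
\]
Here $f_k$ is the $\chi_k^2$ density, and the inequality follows from Stirling's formula and $k\kappa^2\le C$. By (F4), the first-order expansion has remainder $O(\eta^2)$. Lemma~\ref{lem:info} gives $\E E_k^*\le E_\circ-c\eta+C\eta^2$. The average regret is at least $(c-C\delta)\eta$, and fixing $\delta$ small proves Part 1.

\paragraph{The gain near a saddle.}
Put $L(t)=\log(2+1/t)$. The function $L$ decreases, $tL(t)$ increases, and $L(st)\le L(s)+L(t)$. In Models 2 and 3, the log-likelihood ratio of $x$ is $\ell_x=\frac12(1-1/v)(x_1^2-x_2^2)$. In class 1 it is a difference of two independent scaled $\chi_1^2$ variables. By convolution, its density $\varrho$ satisfies
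\begin{equation}\label{eq:saddle}
\varrho(t)\le CL(|t|)\ \text{ for all }t,\qquad\varrho(t)\ge cL(|t|)\ \text{ for }|t|\le2.
\end{equation}
Append to $x$ an observation that is independent of it within each class. Its \emph{gain} is $E_\circ$ minus the joint Bayes error. Let $F(\lambda)$ be the gain of an observation with class laws $\cN(0,I)$ and $\cN(0,I+\diag(\lambda))$.

\begin{lemma}\label{lem:saddle}
{\rm(i)} If the appended observation has likelihood ratio $\mathcal L$, its gain is at most $C\{\E_0(\mathcal L-1)^2+t^2\}L(t)$ for every $t>0$.

{\rm(ii)} In every dimension, if $0<|\lambda|\le1/2$, then $\partial_iF(\lambda)=\lambda_i\Gamma_i(\lambda)$ with $\Gamma_i(\lambda)\asymp L(|\lambda|)$.
\end{lemma}

\begin{proof}
(i) Let $b_0,b_1$ be the densities of $x$, and put $h(w)=\frac12\int\min(b_0,wb_1)$. The joint Bayes error is $\E_0h(\mathcal L)$, and $h'(w)=\frac12P_1(\ell_x<-\log w)$. By \eqref{eq:saddle} for $|w-1|\le1/2$, and by boundedness of $h'$ otherwise,
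\[
h(1)+h'(1)(w-1)-h(w)\le C(w-1)^2L(|w-1|)\le C\{(w-1)^2+t^2\}L(t).
\]
Take expectations, using $\E_0\mathcal L=1$.

(ii) In class 1, write the appended coordinates as $\sqrt{1+\lambda_j}\,\xi_j$ with $\xi$ standard Gaussian. Their log-likelihood ratio is $Z=\frac12\sum_j\{\lambda_j\xi_j^2-\log(1+\lambda_j)\}$, and $c|\lambda|\le\|Z\|_2\le2|\lambda|$. The decision boundary is a null set, so we may differentiate the total variation distance under the integral. Gaussian integration by parts then gives
\[
\partial_iF=\frac{\E[(\xi_i^2-1);\ \ell_x+Z>0]}{4(1+\lambda_i)}=\frac{\lambda_i\,\E[\xi_i^2\varrho(-Z)]}{4(1+\lambda_i)}.
\]
The event $\{|\xi_i|\ge1/2,\ |Z|\le2\|Z\|_2\}$ has probability at least $1/3$, which gives the lower bound. For the upper bound, use $L(|Z|)\le L(|\lambda|)+L(|Z|/|\lambda|)$. The last term has bounded $L^2$ norm by (F1).
\end{proof}

\paragraph{Part 2 for $\Lambda\le1/\delta$: Model 2.}
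Here $E_\circ-C\eta\le E_k^*\le E_\circ$, so the models lie in $\Theta_k$. Keep $x$ and the $r$ leading eigenvectors of $M$. Integrating Lemma~\ref{lem:saddle}(ii) along a ray gives
\[
E_\circ-E_k^*\ge F(\sigma)\ge c\eta^2L(\eta).
\]
Consider any classifier. Given the data, its posterior mean error is its error when $P_1$ is replaced by the posterior mixture of the class 1 laws. In this mixture $y$ is still independent of $x$. By (F4), its likelihood ratio satisfies $\|\mathcal L-1\|_2\le C(\|\bar\Xi\|_F+\eta^2)$. Lemma~\ref{lem:info} and Lemma~\ref{lem:saddle}(i), with $t=\delta\eta$, bound the average gain by
\[
C\delta^2\eta^2L(\delta\eta)\le C\delta^2L(\delta)\,\eta^2L(\eta).
\]
For small $\delta$ the average regret is at least $c\eta^2L(\eta)$. Once $\delta$ is fixed, this is at least a constant times $\psi_k(\Lambda\eps)/\Lambda$.

\paragraph{Part 2 for $\Lambda>1/\delta$: Model 3.}
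Now $m<k$ and $\eta\le\tau\le\delta$. Put $F_0=F(\kappa\mathbf 1_r)$. On the segment from $\kappa\mathbf 1_r$ to $\kappa\mathbf 1_r+\sigma$, every coordinate is at least $\kappa$ and the norm lies in $[\tau,2\tau]$. Lemmas~\ref{lem:info} and~\ref{lem:saddle}(ii) give
\begin{equation}\label{eq:oracle}
E_\circ-\E E_k^*\ge F_0+c\kappa L(\tau)\,\E\sum_i\sigma_i\ge F_0+c\,\tau\eta L(\tau).
\end{equation}

A subspace $W$ of dimension $N\in[k,2k]$ is contained in $\R^2\oplus W'$, where $W'$ is an $N$-dimensional subspace of the $y$-space. Let $\Pi$ be the projection on $W'$, and let $w$ list the eigenvalues of the compression of $M$ to $W'$. Then $|w|=\|\Pi M\Pi\|_F\le\sqrt2\,\tau$ and $E_\circ-E(W)\le F(\kappa\mathbf 1_N+w)$.

Integrate Lemma~\ref{lem:saddle}(ii) from $(\kappa\mathbf 1_r,0)$ to $\kappa\mathbf 1_N$, and from there to $\kappa\mathbf 1_N+w$. The norm is at least $\tau$ on the first segment and at most $4\tau$ on both. Hence
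\[
E_\circ-E(W)\le F_0+C(N-r)\kappa^2L(\tau)+C\tau L(\tau)|w|.
\]
With $N=k$ this shows $0\le E_\circ-E_k^*\le C\tau^2L(\tau)$, so the models lie in $\Theta_k$ for small $\delta$. With $N=k+m$, we have
\[
(N-r)\kappa^2=(m+2)\tau^2/r\le C\tau^2/\Lambda\le C\delta\tau\eta,
\]
and $\E|w|\le C\delta\eta$ by Lemma~\ref{lem:info}. Thus every method using $k+m$ directions has average error at least $E_\circ-F_0-C\delta\tau\eta L(\tau)$. By \eqref{eq:oracle}, its average regret is at least $(c-C\delta)\tau\eta L(\tau)$. Fix $\delta$ small. Then $\tau\asymp\min(\Lambda\eps,1)$ and $\eta\asymp\eps$, so $\tau\eta L(\tau)\asymp\psi_k(\Lambda\eps)/\Lambda$. This completes Part 2.

\paragraph{Part 3: Model 4.}
This is the known LDA bound \cite[Theorem 2.1]{cz21}; we include the argument for our parameter space. Here
\[
E_k^*=\Phi\big(-\tfrac12\sqrt{v^2+\eta^2}\big)\le E_\circ-c\eta^2,
\]
and the models lie in $\Theta_k$ for small $\delta$. The log-likelihood ratio of the first coordinate has a bounded density. The proof of Lemma~\ref{lem:saddle}(i) therefore bounds the gain from the other coordinates by $C\,\E_0(\mathcal L-1)^2$. For the posterior mixture, (F4) and Lemma~\ref{lem:info} show that this has mean at most $C\delta^2\eta^2$. The average regret of any classifier is at least $(c-C\delta^2)\eta^2$, which has order $p/n$ for a small fixed $\delta$. \qed

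\end{document}
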